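# Project-connex Tree-width Is the Exact Exponent of Semiring Circuits for Self-join-free Numeric Aggregate Queries

Claude

*Autonomous unpublished manuscript*

**Abstract.** Figueira and Freire introduced project-connex width to bound the cost of nested group-by queries without regard to the semirings involved. We show that this measure is exact for circuits that likewise disregard the semirings. Consider a self-join-free aggregate query with no free variables and project-connex tree-width $w$. The smallest circuit of semiring operations that evaluates it on databases with $n$ constants, for every choice of semirings, has size $\Theta(n^{w+1})$. No complexity assumption is needed. For such queries built from sum and maximum, and written in a normal form, the same bound holds for $(+,\max,\times)$-circuits that need only be correct over $\mathbb N$.

We also study the cost of nesting. If each projection has free-connex generalized hyperwidth at most $k$, then the nested query has project-connex generalized hyperwidth at most $2k-1$. This is tight, and the extremal queries need circuits of size $\Omega(|D|^{2k-2+2/(k+1)})$ on suitable databases $D$.

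## 1 Introduction

This paper asks whether project-connex decompositions are the best way to evaluate an aggregate query when nothing is assumed about its semirings. An aggregate query joins annotated relations using a product $\otimes$. It then projects variables away in stages, using additions $\oplus_1,\dots,\oplus_r$ that each form a commutative semiring with $\otimes$ [1, 11].

Figueira and Freire [8] evaluate such queries along *project-connex* tree decompositions, and they stress that their measure does not depend on the semirings. Their algorithm touches annotations only through $\otimes$ and the $\oplus_i$, so a run of it is a circuit over these operations. Could another such circuit be substantially smaller?

**An introductory example.** Suppose $\mathsf{Buy}(c,p)$ is annotated with the quantity of product $p$ that customer $c$ needs, and $\mathsf{Offer}(s,p)$ with its price in shop $s$. Let $q=\{\mathsf{Buy}(c,p),\mathsf{Offer}(s,p)\}$ and

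$$Q_1=\pi^{\max}_{\emptyset}\,\pi^{+}_{\{c,s\}}\Join^\times q,\qquad Q_2=\pi^{+}_{\emptyset}\,\pi^{\max}_{\{c,s\}}\Join^\times q .$$

The query $Q_1$ returns the largest bill of any customer in any shop. The query $Q_2$ adds up the largest items of all bills. With $n$ constants, a project-connex decomposition evaluates either query with $O(n^3)$ operations.

If the two additions were the same, $O(n^2)$ operations would suffice. Hence no argument that identifies them can prove more than a quadratic bound. We show that both queries need $\Omega(n^3)$ gates, and we find the corresponding exponent for every self-join-free numeric query.

**Contributions.** The lower bounds below concern self-join-free queries that are *numeric*, that is, without free variables.

*The exact exponent over all semirings.* Circuits that are correct for every choice of semirings have optimal size $\Theta(n^{w+1})$, where $w$ is the project-connex tree-width (Theorem 6.2). For classes of bounded arity, this gives an unconditional converse, in the circuit model, to the tractability theorem of [8].

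*The exact exponent for sum and maximum.* A circuit that only has to work for $+$ and $\max$ on $\mathbb N$ may exploit idempotence and inequalities. This does not lower the exponent, beyond the known merging of equal operators (Theorem 6.1). The underlying result, Theorem 5.1, also covers sparse databases.

*The price of nesting.* It is shown in [8] that a query has project-connex width 1 as soon as each projection, taken alone, is free-connex acyclic. We show that this is the case $k=1$ of a tight bound $2k-1$. For large $k$, nesting can almost square the circuit size (Theorems 7.1 and 7.2).

**Organization.** Section 2 discusses earlier work and Section 3 fixes definitions. Section 4 describes the recursive structure of a query. Section 5 extracts project-connex decompositions from arbitrary circuits, and Section 6 derives the size bounds. Section 7 treats nesting, and Section 8 concludes.

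## 2 Related Work

*Aggregate queries.* The upper bounds we match come from FAQ [1], AJAR [11] and [8]. Section 4 restates their tools: the expression trees of [1], the characteristic hypergraphs of [11] and the augmented query of [8]. Circuits with sum, product and maximum gates are also used to evaluate influence diagrams [3].

*Circuits over one semiring.* Lower bounds through parse trees go back to Jerrum and Snir [10]. Two results are closest to ours. Komarath, Pandey and Rahul [12] show that tree-width gives the exact exponent of monotone circuits for homomorphism polynomials. Fan, Koutris and Zhao [7] bound circuits for sum-product queries in terms of entropic width. Related bounds are known for factorized representations [2].

From this literature we borrow the idea of reading a parse tree as a tree decomposition and counting the assignments that one gate can serve. These works have a single addition, so the order of aggregation plays no role in them. Our new step is Lemma 5.3, which forces a circuit to respect that order. Lower bounds for monotone real circuits [13] permit our gates, but they concern particular functions such as clique detection.

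*Counting answers.* Counting the answers to a conjunctive query is a query with two projections. Conditional lower bounds for it appear in [5, 6]. Göbel, Goldberg and Roth [9] determine its Weisfeiler–Leman dimension through a closely related width. We know of no earlier result that determines the circuit exponent for arbitrary nestings of different additions.

## 3 Preliminaries

**Queries.** Let $q$ be a set of atoms with variable set $V$. We assume that atoms have positive arity, no constants and no repeated variables. The set $q$ is *self-join-free* if its atoms have distinct relation names. Its *primal graph* $G$ joins two variables when they share an atom.

For a database $D$, let $|D|$ be its number of facts. Let $\mathrm{Hom}(D)$ be the set of assignments $h$ of $V$ such that $h(\alpha)\in D$ for every $\alpha\in q$. We write $U_n$ for the database of all facts over $n$ constants.

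A *numeric aggregate query* has the form

$$\gamma=\pi^{\oplus_1}_{X_0}\,\pi^{\oplus_2}_{X_1}\cdots\pi^{\oplus_r}_{X_{r-1}}\Join^\otimes q,\qquad \emptyset=X_0\subsetneq X_1\subsetneq\dots\subsetneq X_r=V .$$

The variables in $X_i\setminus X_{i-1}$ have *level* $i$. An *interpretation* is a set $K$ with operations making each $(K,\oplus_i,\otimes)$ a commutative semiring. On an annotation $\nu:D\to K$, the query has the value

$$\gamma(\nu)={\bigoplus_{X_1\setminus X_0}}^{\!(1)}\cdots{\bigoplus_{X_r\setminus X_{r-1}}}^{\!(r)}\ \bigotimes_{\alpha\in q}\nu(h(\alpha)).$$

Here the $i$-th aggregation uses $\oplus_i$ and ranges over the values of $h$ on level $i$. The semirings share their zero, since $0_i=0_i\otimes0_j=0_j$. Absent facts and empty results count as zero. A *sum-max query* is one interpreted over $\mathbb N=\{0,1,\dots\}$, with $\otimes=\times$ and each $\oplus_i\in\{+,\max\}$.

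**Decompositions.** In a tree decomposition of $G$, a *witness subtree* for $X\subseteq V$ is a connected subtree whose bags have union $X$. A decomposition is *project-connex* for $\gamma$ if it has nested witness subtrees for $X_0,\dots,X_{r-1}$ [8].

Let $\mathit{ptw}(\gamma)$ be the least $w$ such that some project-connex decomposition has bags of size at most $w+1$. Let $\mathit{pghw}(\gamma)$ be the least $k$ such that some project-connex decomposition has every bag covered by at most $k$ atoms of $q$. Asking only for a witness subtree for one set $X$ gives the free-connex width $\mathit{fghw}(q(X))$. Recall that every clique of a graph lies in some bag of each of its decompositions.

**Circuits.** A circuit on $D$ is a directed acyclic graph with one output and binary gates. Its leaves are labelled by scalars or by indeterminates $x_t$, for $t\in D$, which stand for the annotations. Its *size* is its number of gates, leaves included. The circuit may depend arbitrarily on $D$.

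- A *blind circuit* for $\gamma$ has gates $\otimes,\oplus_1,\dots,\oplus_r$ and scalars $0,1$. It must output $\gamma(\nu)$ for every interpretation and every annotation $\nu$.
- A *sum-max circuit* for a sum-max query $\gamma$ has gates $+,\max,\times$ and nonnegative real scalars. It must output $\gamma(\nu)$ for every $\nu:D\to\mathbb N$.

Setting inputs to zero turns a circuit on $D$ into one on any subset of $D$. In particular, a circuit on $U_n$ handles all databases over those $n$ constants. Asymptotic notation hides factors that depend on the query.

## 4 Regions of an Aggregate Query

A *region* is a connected component of $G-X_i$ for some $i<r$. Two regions are either nested, or disjoint and non-adjacent. They therefore form a forest under inclusion.

The *level* of a region $C$ is the least level $i$ of its variables, and its *operator* is $\oplus_i$. Its *block* $B(C)$ is the set of its variables of level $i$. The blocks partition $V$, and the children of $C$ are the components of $C\setminus B(C)$. The *frontier* $N(C)$ is the set of neighbours of $C$ outside $C$. We write $q[C]$ for the set of atoms that meet $C$. The following facts are immediate.

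- **(R1)** The regions that meet a given atom form a chain.
- **(R2)** Roots have empty frontier. If $C'$ is a child of $C$, then $N(C')\subseteq B(C)\cup N(C)$.
- **(R3)** If $C\subsetneq C_0$ are regions, then $N(C)$ meets $C_0$.

By distributivity, $\gamma(\nu)$ is the product over the roots $C$ of values $F_C$ defined recursively. For a region $C$ of level $i$ and an assignment $a$ of $N(C)$,

$$F_C(a)={\bigoplus_{b}}^{(i)}\ \bigotimes_{\alpha}\nu\big((a\cup b)(\alpha)\big)\otimes\bigotimes_{C'}F_{C'}\big((a\cup b)|_{N(C')}\big).\tag{1}$$

Here $b$ ranges over the assignments of $B(C)$, $C'$ over the children of $C$, and $\alpha$ over the atoms of $q[C]$ that meet no child.

The *augmented graph* $G^+$ is obtained from $G$ by making every frontier a clique. The *torso* of $C$ is $G[B(C)\cup N(C)]$ with cliques added on $N(C)$ and on the frontier of each child.

The next lemma is essentially in [8, §5] and [11]. We prove it as a statement about bags, because the added edges must not be used to cover bags. For instance, a star projected onto its three leaves has width 3, although two edges cover its augmented graph $K_4$.

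**Lemma 4.1.**

(a) If a decomposition of $G$ has a witness subtree for $X$, then for each component $C$ of $G-X$, some bag contains $N(C)$.

(b) Decompositions of all torsos can be glued into a project-connex decomposition by adding only an empty bag.

Consequently, $\mathit{ptw}(\gamma)$ equals both $\mathit{tw}(G^+)$ and the largest tree-width of a torso. Moreover, every decomposition of $G^+$ yields a project-connex decomposition whose bags are subsets of its bags.

*Proof.* (a) The bags meeting $C$ form a subtree disjoint from the witness subtree. Each variable of $N(C)$ occurs in both subtrees, and hence along the whole path between them.

(b) For each region $C$ and child $C'$, join their trees by an edge between two bags containing $N(C')$. Join the trees of the roots to a new empty bag.

Every atom is a clique in the torso of the smallest region meeting it, so it lies in a bag. By (R2), a frontier variable stays in the frontier as we go up the forest, until we reach its block. Its occurrences are therefore connected. The empty bag and the trees of the regions of level at most $i$ form a witness subtree for $X_i$, and these subtrees are nested.

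The consequences follow because each torso is a subgraph of $G^+$. ∎

Equation (1) is a sum-product over a single semiring, with the torso as its primal graph. It can be evaluated by eliminating variables towards a bag containing $N(C)$. Recording the operations gives the known upper bounds.

**Proposition 4.2** ([1, 11], [8, §6])**.** A numeric aggregate query $\gamma$ has blind circuits of size $O(n^{\mathit{ptw}(\gamma)+1})$ on $U_n$, and of size $O(|D|^{\mathit{pghw}(\gamma)})$ on every nonempty $D$.

**Normal form.** A sum-max query is *alternating* if no region has the same operator as its parent. Every sum-max query $\gamma$ has an equivalent alternating *normal form* $\gamma^\circ$ over the same atoms, obtained as in [1].

Call a region *essential* if it is a root or its operator differs from that of its parent. For any other region, substituting (1) into the equation of the parent merges the two blocks. So (1) also holds for the forest of essential regions with the merged blocks.

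In this forest, give a root level 1 if its operator is $\max$ and level 2 otherwise. Give each child the level of its parent plus one. Then $\gamma^\circ$ aggregates odd levels by $\max$ and even levels by $+$, omitting level 1 if it is empty. The regions of $\gamma^\circ$ are exactly the essential regions of $\gamma$.

## 5 Project-connex Decompositions from Circuits

Throughout this section, $\gamma$ is an alternating self-join-free sum-max query.

Take a fresh constant $\star_C$, called a *star*, for each region $C$. The *padding* $D^\star$ of a database $D$ contains $D$ and the following facts. For each atom $\alpha$, each fact of $D$ over its relation, and each region $C$ meeting $\alpha$, we add a copy of the fact with $\star_C$ at the positions of the variables of $C$. By (R1), $|D^\star|\le(r+1)|D|$. The facts of $D$ are called *plain*.

For a random assignment $\mathbf h$ and a set $\beta\subseteq V$, put

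$$\mathrm{cost}(\beta)=\frac1{\max_a\Pr[\mathbf h|_\beta=a]}.$$

This quantity is monotone in $\beta$.

**Theorem 5.1.** Let $\gamma$ be an alternating self-join-free sum-max query, and let $\mathbf h$ be a random element of $\mathrm{Hom}(D)$ with any distribution. Every sum-max circuit for $\gamma$ on $D^\star$ has size at least

$$\min_T\ \max_{\beta\text{ bag of }T}\mathrm{cost}(\beta),$$

where $T$ ranges over the project-connex decompositions of $\gamma$.

Fix such a circuit $\Gamma$. After simplifying it, we may assume that all scalars are positive and that every gate leads to the output.

### Parse Trees

A *parse tree* of a gate is obtained by unfolding the circuit below it, keeping both inputs of each product gate and one input of each sum or max gate. Its leaves multiply to a positive multiple of a monomial, which we call a *monomial of the gate*. On nonnegative inputs, the value of the gate is at least this multiple. For an assignment $h$, write $x^h=\prod_{\alpha\in q}x_{h(\alpha)}$.

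**Lemma 5.2.** Every monomial of the output is $x^h$ for some $h\in\mathrm{Hom}(D^\star)$. For every gate $g$ there is a set $q_g\subseteq q$, with variable set $V_g$, such that:

1. every monomial of $g$ is $\prod_{\alpha\in q_g}x_{a(\alpha)}$ for an assignment $a$ of $V_g$;
2. all these assignments agree on the *boundary* $\partial g=V_g\cap\mathit{vars}(q\setminus q_g)$.

Moreover, $\Gamma$ computes $\gamma$ on all nonnegative real annotations.

*Proof.* Let $\mu$ be a monomial of the output. Annotate its facts with 1 and all other facts with 0. The output is positive, so some homomorphism $h$ uses only facts of $\mu$. Since $q$ is self-join-free, $x^h$ divides $\mu$. Annotating every fact with a large integer shows that $\deg\mu\le|q|$. Hence $\mu=x^h$.

For a gate $g$, take a parse tree of the output that contains $g$, and let $\kappa$ be the monomial of the part outside one occurrence of $g$. Then $\kappa\mu$ is a monomial of the output for every monomial $\mu$ of $g$. This gives (1) and (2), with $q_g$ the set of atoms not represented in $\kappa$.

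By induction, each gate $g$ computes a continuous function that is homogeneous of degree $|q_g|$. The function $\gamma$ is continuous and homogeneous of degree $|q|$. So correctness extends from $\mathbb N$ to the nonnegative rationals, and then to the nonnegative reals. ∎

We identify the monomials of $g$ with assignments of $V_g$. A monomial is *plain* if all its facts are plain. If $g$ has a plain monomial, let $\mathrm{fix}(g)$ be the set of variables of $V_g$ on which all its plain monomials agree. Thus $\partial g\subseteq\mathrm{fix}(g)$. These sets will be our bags.

A correct circuit can have parse trees that aggregate in the wrong order. In $Q_2$, for example, taking the maximum over products last gives a value that is never larger. A circuit may compute that value and pass it to a final max gate without harm. We therefore have to select suitable parse trees.

**Lemma 5.3.** Every $h\in\mathrm{Hom}(D)$ has a parse tree $\tau_h$ of the output, with monomial $x^h$, such that for every gate $g$ of $\tau_h$ and every region $C$,

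$$C\cap\partial g\neq\emptyset\quad\Longrightarrow\quad N(C)\cap V_g\subseteq\mathrm{fix}(g).$$

### Proof of Lemma 5.3

Fix $h$. To each $h'\in\mathrm{Hom}(D)$ we associate a *reply* $h^*$. We show that the query does not add the contribution of $h'$ to that of its reply (Claim 2), but does add all replies together near one annotation (Claim 3). A gate violating the lemma would let $h'$ take the place of $h$ in this sum.

Given $h'$, call a region $C$ *disturbed* if $h'$ and $h$ differ on $N(C)$. Call it *calm* if neither it nor any of its ancestors is disturbed. Roots are calm. Define

$$h^*(v)=\begin{cases}
h'(v)&\text{if $v$ is in the block of a calm sum region,}\\
h(v)&\text{if $v$ is in the block of a calm max region,}\\
\star_C&\text{if $v$ is in a maximal disturbed region $C$.}
\end{cases}$$

The reply to $h$ is $h$ itself. If $C$ is calm, then by (R2) its frontier lies in blocks of calm regions. Hence

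$$h^*=h=h'\quad\text{on }N(C)\text{ for every calm }C.\tag{2}$$

**Claim 1.** We have $h^*\in\mathrm{Hom}(D^\star)$. If a sum region $C$ is not calm, then $h^*$ and $h'$ differ on $N(C)$. If a max region $C$ is not calm, then $h^*$ and $h$ differ on $N(C)$.

*Proof.* For an atom $\alpha$, let $C$ be the smallest calm region meeting it. By (2), $h^*$ coincides on all of $B(C)\cup N(C)$ with one of $h$ and $h'$. By (R1), any remaining variables of $\alpha$ lie in a single child of $C$, which is a maximal disturbed region. So $h^*(\alpha)\in D^\star$.

Now let $C$ be a region that is not calm. If $C$ lies strictly inside a disturbed region, then by (R3) $h^*$ takes a star on $N(C)$. It thus differs there from both $h$ and $h'$.

Otherwise $C$ is disturbed and its parent $C_1$ is calm. Choose $u\in N(C)$ with $h(u)\ne h'(u)$. By (R2) and (2), $u\in B(C_1)$. If $C$ is a sum region, then $C_1$ is a max region and $h^*(u)=h(u)\neq h'(u)$. If $C$ is a max region, then $h^*(u)=h'(u)\ne h(u)$. ◁

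**Claim 2.** Let $\nu$ be 1 on the facts used by $h'$ or $h^*$, and 0 elsewhere. Then $\gamma(\nu)\le1$.

*Proof.* We show that, for each sum region $C$ and each assignment $a$ of $N(C)$, at most one term of (1) is nonzero. Then all values $F_C(a)$ are at most 1, by induction.

A nonzero term extends to an assignment of $C\cup N(C)$ that coincides, on each atom of $q[C]$, with $h'$ or with $h^*$. If $C$ is calm, then $h'=h^*$ on $B(C)$, so the term is unique.

If $C$ is not calm, then $h'$ and $h^*$ differ on every variable of $C$. As $C$ is connected, all atoms of $q[C]$ make the same choice between the two. By Claim 1, $a$ determines this choice. ◁

Let $D_h\subseteq D^\star$ be the set of facts used by the replies to all $h'\in\mathrm{Hom}(D)$. Let $\nu_0$ be 2 on the plain facts of $D_h$, 1 on its other facts, and 0 outside $D_h$.

**Claim 3.** On a neighbourhood of $\nu_0$ in $\mathbb R^{D_h}$, the function $\gamma$ equals a multilinear polynomial $P$ in which $x^{h^*}$ has coefficient 1 for every reply $h^*$.

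*Proof.* Fix a max region $C$ and an assignment $a$ of $N(C)$. An *extension* is an assignment $f\supseteq a$ of $C\cup N(C)$ with $f(\alpha)\in D_h$ for all $\alpha\in q[C]$. Call it *starred* if somewhere on $C$ it takes a value $\star_{C_0}$ with $C_0\supseteq C$.

There is at most one starred extension. Indeed, a fact containing $\star_{C_0}$ has this value at exactly the variables of $C_0$, and contains no other star. By connectivity, $f$ equals $\star_{C_0}$ on $C$ and on $N(C)\cap C_0$, and has no star on the rest of $N(C)$. By (R3), $a$ determines $C_0$. All facts of this extension have annotation 1 under $\nu_0$.

Any other extension $f$ equals $h$ on $B(C)\cup N(C)$. Indeed, for $\alpha\in q[C]$, the fact $f(\alpha)$ is used by some reply. The region $C$ is calm for that reply, since $f$ is not starred. So that reply equals $h$ on $B(C)\cup N(C)$.

We now designate one term of the maximum in (1).

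- If $a\neq h|_{N(C)}$, there is at most one extension. Designate its term, or any term if there is none. The other terms vanish on all annotations supported by $D_h$.
- If $a=h|_{N(C)}$, designate the term $b=h|_{B(C)}$. At $\nu_0$ it is at least 2, because of $h$, while every other term is at most 1.

By continuity, every maximum equals its designated term near $\nu_0$. Unfolding (1) gives $\gamma=\sum_f x^f$ there, where $f$ ranges over the elements of $\mathrm{Hom}(D_h)$ that use the designated term in every max region.

Every reply $h^*$ is such an $f$. If $h^*$ differs from $h$ on $N(C)$, then its restriction is the only extension. Otherwise $C$ is calm by Claim 1, so $h^*=h$ on $B(C)$. ◁

*Choosing the parse tree.* At each max gate of $\Gamma$, keep only one input that attains the maximum at $\nu_0$. The resulting circuit $\Gamma_0$ computes a polynomial $P_0$, which is multilinear by Lemma 5.2. We have $P_0\le\gamma$ on nonnegative inputs, with equality at $\nu_0$.

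Set the indeterminates outside $D_h$ to zero. Then $P-P_0$ is multilinear, nonnegative near $\nu_0$, and zero at $\nu_0$. The value of a multilinear polynomial at the centre of an axis-parallel cube is the average of its values at the corners. So $P-P_0$ vanishes at all corners of a small cube, and is therefore the zero polynomial.

Thus every reply has coefficient 1 in $P_0$. In particular $x^h$ has a parse tree in $\Gamma_0$. Let $\tau_h$ be one of them.

*Verifying the implication.* Let $g$ be a gate of $\tau_h$ and let $v\in C\cap\partial g$. Suppose that some $u\in N(C)\cap V_g$ is not in $\mathrm{fix}(g)$. Then $g$ has in $\Gamma$ a plain monomial $a$ with $a(u)\ne h(u)$.

Let $h'$ equal $a$ on $V_g$ and $h$ elsewhere. Since $a$ and $h$ agree on $\partial g$, we have $h'\in\mathrm{Hom}(D)$. The region $C$ is disturbed, so the reply $h^*$ sends $v$ to a star. Every monomial of $g$, plain or not, sends $v$ to $h(v)$. Hence no parse tree of $x^{h^*}$ contains $g$.

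Take $\nu$ as in Claim 2. Let $p(z)$ be the output of $\Gamma_0$ on $\nu$ when the value of $g$ is overwritten by $z$. This is a polynomial with nonnegative coefficients, and it has two further properties.

- We have $p(0)\ge1$, because the parse trees of $x^{h^*}$ avoid $g$ and have total coefficient 1.
- It is not constant, because all facts in the part of $\tau_h$ outside $g$ are used by $h'$.

Let $z_0$ be the value of $g$ in $\Gamma$ on $\nu$. It is positive, because of the monomial $a$. By monotonicity of the gates, the output of $\Gamma$ on $\nu$ is at least $p(z_0)>1$. This contradicts Claim 2. ∎

### Proof of Theorem 5.1

Fix $h\in\mathrm{Hom}(D)$ and give each node $g$ of $\tau_h$ the bag $\mathrm{fix}(g)$. We check that this is a tree decomposition of $G^+$.

Let $g'$ be a child of $g$ in $\tau_h$. Every plain monomial of $g'$ extends to one of $g$, so $\mathrm{fix}(g)\cap V_{g'}\subseteq\mathrm{fix}(g')$. If $g$ is a product gate, then every plain monomial of $g$ also restricts to one of $g'$, so $\mathrm{fix}(g')\subseteq\mathrm{fix}(g)$.

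*Atoms.* Each atom has exactly one leaf in $\tau_h$, and the bag of this leaf is its set of variables.

*Connectivity.* For a variable $v$, let $\ell$ be the lowest common ancestor of the leaves whose atoms contain $v$. Every node strictly below $\ell$ with $v\in V_g$ has $v$ in its boundary, and hence in its bag. The node $\ell$ is a leaf or a product gate, so its bag contains $v$ too. Above $\ell$, the bags containing $v$ form an initial segment of the path to the root.

*Frontiers.* For a region $C$, let $g$ be the lowest node with $q[C]\subseteq q_g$. If $g$ is a leaf, its bag contains $N(C)$. Otherwise it is a product gate whose children $g',g''$ divide $q[C]$ into two nonempty parts. Since $C$ is connected, some variable of $C$ occurs in both parts, and so lies in $\partial g'\cap\partial g''$. Lemma 5.3 gives

$$N(C)\subseteq\mathrm{fix}(g')\cup\mathrm{fix}(g'')\subseteq\mathrm{fix}(g).$$

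*Counting.* Let $W$ be the bound in the theorem. By Lemma 4.1 and monotonicity of the cost, every $\tau_h$ contains a gate $g$ with $\mathrm{cost}(\mathrm{fix}(g))\ge W$. A gate $g$ of $\tau_h$ determines $h$ on $\mathrm{fix}(g)$. So a given gate of cost at least $W$ belongs to $\tau_{\mathbf h}$ with probability at most $1/W$. There are therefore at least $W$ gates. ∎

## 6 Circuit Complexity of Aggregate Queries

We first apply Theorem 5.1 to complete databases.

**Theorem 6.1.** Let $\gamma$ be a self-join-free sum-max query, let $w=\mathit{ptw}(\gamma^\circ)$, and let $n>|V|$. The smallest sum-max circuit for $\gamma$ on $U_n$ has size at least $(n-|V|)^{w+1}$ and at most $O(n^{w+1})$.

*Proof.* The upper bound is Proposition 4.2 for $\gamma^\circ$. For the lower bound, let $m=n-|V|$. There are at most $|V|$ regions, so $U_n$ contains a copy of $U_m^\star$. Apply Theorem 5.1 to $\gamma^\circ$ with $\mathbf h$ uniform on $\mathrm{Hom}(U_m)$. Then $\mathrm{cost}(\beta)=m^{|\beta|}$. ∎

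For blind circuits the normal form disappears, and we obtain the measure of [8] itself.

**Theorem 6.2.** Let $\gamma$ be a self-join-free numeric aggregate query, let $w=\mathit{ptw}(\gamma)$, and let $n>|V|$. The smallest blind circuit for $\gamma$ on $U_n$ has size at least $(n-|V|)^{w+1}$ and at most $O(n^{w+1})$.

*Proof.* The upper bound is Proposition 4.2. By Lemma 4.1, some region $C$ has a torso of tree-width $w$. Let $i$ be its level. Interpret $\otimes$ as $\times$, $\oplus_i$ as $+$, and all other additions as $\max$. A blind circuit for $\gamma$ becomes a sum-max circuit for the resulting query $\delta$.

The parent of $C$, if any, and all children of $C$ have levels different from $i$. So $C$ and its children are essential in $\delta$, and the augmented graph of $\delta^\circ$ contains the torso of $C$. Hence $\mathit{ptw}(\delta^\circ)\ge w$, and Theorem 6.1 applies. ∎

**Corollary 6.3.** For a class of self-join-free numeric aggregate queries of bounded arity, the following are equivalent:

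1. the class has bounded $\mathit{pghw}$;
2. for some $c$, every query in the class has blind circuits of size $O(|D|^c)$ on all nonempty databases $D$.

*Proof.* Proposition 4.2 gives one direction. Conversely, let $d$ bound the arity. Then $|U_n|\le|q|\,n^d$, so Theorem 6.2 gives $\mathit{pghw}(\gamma)\le\mathit{ptw}(\gamma)+1\le cd$. ∎

Theorem 5.1 also extends the entropic lower bound of [7], in its version for a bound on the database size, to nested additions. Write $H$ for Shannon entropy and put

$$e(\gamma)=\sup_{\mathbf h}\ \frac{\min_T\max_{\beta\text{ bag of }T}H(\mathbf h|_\beta)}{\max_{\alpha\in q}H(\mathbf h(\alpha))}.$$

Here $T$ is project-connex, and $\mathbf h$ ranges over the finitely supported, nonconstant random assignments.

**Corollary 6.4.** Let $\gamma$ be a self-join-free sum-max query and let $\varepsilon>0$. There are arbitrarily large databases $D$ on which every sum-max circuit for $\gamma$ has size at least $|D|^{e(\gamma^\circ)-\varepsilon}$.

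*Proof.* We use type classes, as in [4]. Choose $\mathbf h$ with rational probabilities whose ratio is within $\varepsilon/2$ of the supremum. Let $m$ be a large common multiple of the denominators.

Let $\mathbf h_m$ be a uniformly random sequence of $m$ assignments whose empirical distribution is that of $\mathbf h$. View it as one assignment with $m$-tuples as values. By symmetry under permutations of the $m$ positions, $\mathbf h_m|_\beta$ is uniform on a set of size $2^{mH(\mathbf h|_\beta)-O(\log m)}$.

Let $D_m$ consist of the facts used by the support of $\mathbf h_m$. Then $\log_2|D_m^\star|=m\max_\alpha H(\mathbf h(\alpha))+O(\log m)$. Theorem 5.1 for $\gamma^\circ$ gives the claim for $D=D_m^\star$ once $m$ is large. ∎

## 7 The Price of Nesting

We now compare a query with its projections taken one at a time. The following bound does not depend on the number of projections and allows self-joins. It also covers queries with free variables, since adding an outermost $\pi_\emptyset$ does not change the width.

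**Theorem 7.1.** Let $\gamma$ be a numeric aggregate query and let $k=\max_{i<r}\mathit{fghw}(q(X_i))$. Then $k\le\mathit{pghw}(\gamma)\le2k-1$.

*Proof.* The first inequality holds by definition. For $0\le i\le r$, fix a decomposition $T_i$ with a witness subtree for $X_i$ in which every bag is covered by at most $k$ atoms. For $i=r$ we may take $T_0$. By Lemma 4.1(b), it suffices to decompose each torso into bags covered by at most $2k-1$ atoms.

Let $C$ be a region of level $i$. It is a component of $G-X_{i-1}$, so $N(C)$ lies in a bag of $T_{i-1}$. Hence $N(C)$ is covered by atoms $\alpha_1,\dots,\alpha_k$, not necessarily distinct. The children of $C$ are components of $G-X_i$, so each of their frontiers lies in a bag of $T_i$.

Restrict $T_i$ to $B(C)\cup N(C)$ and add $N(C)\setminus\mathit{vars}(\alpha_1)$ to every bag. A bag that contained $\mathit{vars}(\alpha_1)$ now contains $N(C)$, so we obtain a decomposition of the torso. Each bag is covered by its original atoms together with $\alpha_2,\dots,\alpha_k$. ∎

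For $k=1$, nesting is free, as shown in [8, §5]. For every larger $k$, the bound is attained, and most of the increase in width is also an increase in circuit size.

**Theorem 7.2.** For every $k\ge2$ there is a self-join-free query $\gamma=\pi^{\max}_\emptyset\,\pi^+_{S}\,\pi^{\max}_{S\cup A}\Join^\times q$ such that:

1. $\mathit{fghw}(q(S))\le k$ and $\mathit{fghw}(q(S\cup A))\le k$;
2. $\mathit{pghw}(\gamma)=2k-1$;
3. on arbitrarily large databases $D$, every sum-max circuit for $\gamma$ has size $\Omega(|D|^{2k-2+2/(k+1)})$.

*Proof.* Take variables $s_{ij}$ and $a_{ij}$ for $i,j\in[k]$, and one further variable $z$. Put

$$S_i=\{s_{ij}:j\in[k]\},\quad A_j=\{a_{ij}:i\in[k]\},\quad S=\bigcup_iS_i,\quad A=\bigcup_jA_j .$$

For all $i,j$, the set $q$ has an atom $\alpha_{ij}$ on $S_i\cup\{a_{ij}\}$ and an atom $\alpha'_{ij}$ on $A_j\cup\{s_{ij}\}$. When $i=1$, both atoms also contain $z$. Finally, $q$ has a binary atom on every pair in $S\times A$.

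(1) For $S$, use the path of bags

$$S,\quad S\cup A_1\cup\{z\},\quad\dots,\quad S\cup A_k\cup\{z\}.$$

The first bag is the witness subtree. The atoms $\alpha_{1j},\dots,\alpha_{kj}$ cover $S\cup A_j\cup\{z\}$. For $S\cup A$, use the path

$$A\cup S_1\cup\{z\},\quad A\cup S_1,\quad\dots,\quad A\cup S_k .$$

All bags but the first form the witness subtree. The atoms $\alpha'_{i1},\dots,\alpha'_{ik}$ cover $A\cup S_i$, and also $z$ when $i=1$.

(2) The regions are $V$, $A\cup\{z\}$ and $\{z\}$, so $\gamma$ is alternating. The last two have frontiers $S$ and $A\cup S_1$. With the binary atoms, this makes $S\cup A$ a clique of $G^+$. By Lemma 4.1(a), every project-connex decomposition has a bag containing it.

Consider a cover of $S\cup A$ by atoms. If it contains some $\alpha_{ij}$ for every $i$ and some $\alpha'_{ij}$ for every $j$, then it has at least $2k$ atoms. Otherwise, by symmetry, we may assume that it contains some $\alpha_{ij}$ for exactly $p<k$ indices $i$. Each of the remaining $k(k-p)$ variables of $S$ then needs its own atom. The cover has at least $p+k(k-p)\ge2k-1$ atoms. Theorem 7.1 gives equality.

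(3) Let $\mathbf h$ be uniform on $[n]^{S\cup A}$, with $\mathbf h(z)=1$. Its support uses a set $D_n$ of $\Theta(n^{k+1})$ facts, and $\mathrm{cost}(S\cup A)=n^{2k^2}$. Theorem 5.1 gives the bound for $D=D_n^\star$, because $2k^2/(k+1)=2k-2+2/(k+1)$. ∎

For $k=2$, keeping only one of the two inner projections gives a query with circuits of size $O(|D|^2)$. Keeping both requires size $\Omega(|D|^{8/3})$ in the worst case.

## 8 Concluding Remarks

For self-join-free numeric queries, project-connex tree-width determines the size of blind circuits up to a factor depending on the query.

The model has limits. With subtraction, fast matrix multiplication evaluates $Q_1$ in subcubic time. Algorithms that branch on comparisons of annotations are not covered either. Theorem 6.1 also fails with self-joins. If both atoms of $Q_1$ use the relation $\mathsf{Buy}$, then by Cauchy–Schwarz the maximum is attained with $c=s$, and $O(n^2)$ gates suffice.

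Two questions remain open here. The first is whether Theorem 6.2 holds with self-joins. The second is the exact price of nesting for circuit size in terms of $|D|$, where our bounds leave the exponent between $2k-2+2/(k+1)$ and $2k-1$.
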